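\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\TV}{TV}
\begin{document}

\title{Method-Independent Identifiability Conditions for the Noise Covariances of Linear Gaussian Systems with Unknown Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Earlier identifiability results for the noise covariances $Q$ and $R$ of linear Gaussian systems with unknown inputs concern particular methods, such as autocovariance least-squares (ALS). We determine what any estimator can recover, for a known time-invariant system with positive definite covariances, an unknown initial state and a deterministic unknown input. The answer is given by three explicit subspaces $\cN_0\subseteq\cN_1\subseteq\cN_2$. For unrestricted inputs, a linear functional of $(Q,R)$ is consistently estimable exactly when it vanishes on $\cN_2$. For inputs of size $O(a_k)$, with $a_k\ge1$ nondecreasing, and systems without invariant zeros on the unit circle, the relevant subspace is $\cN_0$ if $\liminf a_k^2/\log k=0$, $\cN_2$ if $\sum a_k^{-2}<\infty$, and $\cN_1$ otherwise. For these systems we also find the order of the minimax risk of every functional over a ball of covariances, jointly in the data length and the input bound. For an invertible noise shaping matrix and unstructured covariances, we count the functionals identifiable under unrestricted inputs, and show that $Q$ and $R$ are jointly identifiable under bounded inputs exactly when the state and output matrices have full column rank. An example shows that the published non-uniqueness theorem for ALS can fail when the shaping matrix is tall.
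\end{abstract}

\section{Introduction}

Faults, attacks and unmodeled forces are often represented as unknown inputs of a linear system. State estimation for such systems rests on the strong detectability conditions of Hautus \cite{Hautus}, and optimal unbiased filters are available \cite{Gillijns}. These filters need the process and measurement noise covariances $Q$ and $R$. When all inputs are known, the covariances can be estimated by autocovariance least-squares (ALS), whose uniqueness conditions are studied in \cite{Odelson,Rajamani,Arnold}.

The case of unknown inputs was taken up by Kong, Sukkarieh, Arnold, Chen and Zheng \cite{Kong22}. They consider a strongly detectable system of order $n$, with feedthrough of full column rank, and apply ALS to the innovation multiplied by the filter gain $L$. Their main theorem states that the solution is unique exactly when $\rank A=\rank C=n$ and $L$ has full column rank, and that the last requirement cannot be met. The sequel \cite{Kong23} treats single-step measurement differences for $C$ of full column rank. For that method it gives necessary conditions for joint identification, and an exact condition for identifying $Q$ when $R$ is known. Kost, Dun\'{\i}k, Pun\v{c}och\'a\v{r} and Straka \cite{Kost} eliminate the state and the input from a window of measurements, also for time-varying and unobservable systems. Their estimator is consistent when its regression matrix has full column rank. They leave open an analytic count of the identifiable parameters of unobservable systems.

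Each of these results concerns one regression, built from a signal that is free of the input. A rank defect of that regression does not tell us whether another method would succeed, a question raised in \cite{Kong22} for other correlation methods. We answer it for all estimators, for time-invariant systems and deterministic inputs:
\begin{enumerate}
\item[(i)] We characterize the linear functionals of $(Q,R)$ that are identifiable under unrestricted inputs, with no detectability or rank assumption. For systems without invariant zeros on the unit circle, which include all those of \cite{Kong22}, we do the same under every nondecreasing growth bound on the input. There are three regimes, with transitions at growth about $\sqrt{\log k}$ and $\sqrt k$ (Theorem \ref{main}).
\item[(ii)] Under the same condition on the zeros, we find the minimax rate of every functional for bounded inputs (Theorem \ref{rates}).
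\item[(iii)] For an invertible noise shaping matrix $G$ and unstructured covariances, we count the functionals identifiable under unrestricted inputs, whether or not the system is observable (Theorem \ref{count}). In this case joint identification is impossible for every method as soon as an unrestricted input acts on the system. For bounded inputs it is possible exactly when $\rank A=\rank C=n$, which is the condition of \cite{Kong22} without its unattainable part (Corollary \ref{explicit}).
\end{enumerate}
Some hypothesis on $G$ is needed for the impossibility statement. Section \ref{examples} gives a system with tall $G$ that meets all assumptions of \cite[Theorem 2]{Kong22} and whose ALS problem has a unique solution.

Several tools are borrowed. Input-free residuals are the parity relations of fault detection \cite{Chow}, and our estimator for unrestricted inputs is essentially that of \cite{Kost}. The lower bounds use Le Cam's method \cite{Tsybakov} and the fact that square-summable shifts of a smooth product measure cannot be detected with certainty \cite{Shepp}. For independent scalar observations with a fixed bound on their means, the rate $\log\log N/\log N$ for the variance is due to Kotekal \cite{Kotekal}. Our use of Hermite polynomials and Gauss quadrature follows the moment methods of \cite{Lindsay,WuYang}. The main new step is the construction of inputs that imitate a change of covariance (Lemmas \ref{large} and \ref{small}).

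Section II states the problem, Section III contains the results and proofs, Section IV gives examples, and Section V concludes. \textbf{Notation:} $X^*(z)=X(1/z)\tr$; on the unit circle this is the conjugate transpose for all functions used below. The variable $z$ also denotes the forward shift, and $X^\dagger$ is the pseudoinverse. $\TV$ is the total variation distance, with values in $[0,1]$. We write $f\lesssim g$ for inequality up to a constant factor, and $f\asymp g$ if also $g\lesssim f$. $Z$ is a standard normal variable, and white noise means a sequence of independent standard normal vectors.

\section{Preliminaries and Problem Statement}

Consider the plant
\begin{equation}
x_{k+1}=Ax_k+Bd_k+Gw_k,\qquad y_k=Cx_k+Dd_k+v_k,\qquad k\ge0, \label{plant}
\end{equation}
with $x_k\in\mathbf R^n$, $d_k\in\mathbf R^q$, $y_k\in\mathbf R^p$ and known real matrices $A,B,G,C,D$. The vectors $w_k\in\mathbf R^g$ and $v_k\in\mathbf R^p$ are all independent, zero-mean and Gaussian, with covariances $Q$ and $R$. The initial state and the input are unknown and deterministic. By conditioning, this covers random ones that are independent of the noises.

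Write $\theta=(Q,R)$ for the matrix $\mathrm{diag}(Q,R)$. Fix $\theta_\circ\succ0$ and a linear space $\cV$ of pairs of symmetric matrices. The parameter set is
\[
\Theta=\{\theta\in\theta_\circ+\cV:\ \theta\succ0\}.
\]
We call the covariances \emph{unstructured} if $\cV$ contains all pairs. Other choices of $\cV$ describe a known $Q$, a known $R$, or diagonal covariances. Let $\Theta_\circ\subset\Theta$ be a closed ball of $\theta_\circ+\cV$ with center $\theta_\circ$ and positive radius.

Let $\cD_{\rm all}$ be the set of all input sequences. An \emph{envelope} is a nondecreasing sequence $(a_k)$ with $a_0\geq1$, and $\cD(a)$ is the set of inputs with $\sup_k\|d_k\|_\infty/a_k<\infty$. A linear functional $\ell$ of $\theta$ is \emph{identifiable over} a class $\cD$ if there are estimators $\widehat\ell_N(y_0,\dots,y_{N-1})$ that converge in probability to $\ell(\theta)$ for all $\theta\in\Theta$, all $x_0$ and all $d\in\cD$. A matrix is identifiable if its entries are. For a number $a\ge1$, the minimax risk is
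\[
\mathcal R_N(\ell,a)=\inf_{\widehat\ell_N}\ \sup\big\{\E|\widehat\ell_N-\ell(\theta)|:\ \theta\in\Theta_\circ,\ x_0\in\mathbf R^n,\ \textstyle\sup_k\|d_k\|_\infty\le a\big\}.
\]

Some results require that there be no invariant zeros on the unit circle:
\begin{equation}
\mathcal M(z)=\begin{bmatrix}zI_n-A&-B\\ C&D\end{bmatrix}\quad\text{has constant rank on }|z|=1. \tag{Z}\label{Z}
\end{equation}
Strong detectability prescribes one value of this rank on all of $|z|\ge1$, so it implies (\ref{Z}).

\begin{problem}\label{prob}
For system (\ref{plant}), find (a) the functionals identifiable over $\cD_{\rm all}$ and over $\cD(a)$; (b) the order of $\mathcal R_N(\ell,a)$.
\end{problem}

To state the answer, put
\[
T_0=D+C(zI-A)^{-1}B,\qquad W_0=\begin{bmatrix}C(zI-A)^{-1}G&I_p\end{bmatrix}.
\]
Let the rows of the rational matrix $U_0$ be a basis, possibly empty, of the left kernel of $T_0$. Define
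\begin{equation}
\begin{aligned}
\cN_0&=\{\Delta\in\cV:\ W_0\Delta W_0^*=0\},\\
\cN_1&=\{\Delta\in\cV:\ U_0W_0\Delta W_0^*=0\},\\
\cN_2&=\{\Delta\in\cV:\ U_0W_0\Delta W_0^*U_0^*=0\}.
\end{aligned}\label{spaces}
\end{equation}
These spaces do not depend on the choice of $U_0$, and $\cN_0\subseteq\cN_1\subseteq\cN_2$. We write $\ell\perp\cN_i$ if $\ell$ vanishes on $\cN_i$.

\section{Identifiability Analysis of Q/R for Arbitrary Estimators}

We first reduce the data to a moving average and prove three lemmas for the lower bounds. We then treat the two parts of Problem \ref{prob}, and finally make the conditions explicit for invertible $G$.

\subsection{The filter and the innovation model}

Removing the unobservable part of the state changes neither the outputs nor (\ref{spaces}). It also preserves (\ref{Z}). Indeed, let $n_u$ be the dimension of that part and $\mathcal M_o$ the reduced pencil. Block triangularity gives $\rank\mathcal M(z)\le n_u+\rank\mathcal M_o(z)$, with equality at all but finitely many $z$, so a rank drop of $\mathcal M_o$ forces one of $\mathcal M$. Until Section \ref{seccount} we therefore assume that $(A,C)$ is observable.

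Choose $K$ such that $A_c=A-KC$ is nilpotent, and run the filter
\[
\widehat x_0=0,\qquad \widetilde y_k=y_k-C\widehat x_k,\qquad \widehat x_{k+1}=A\widehat x_k+K\widetilde y_k .
\]
The first $N$ innovations and the first $N$ outputs determine each other. The error $\widetilde x_k=x_k-\widehat x_k$ satisfies
\begin{equation}
\widetilde x_{k+1}=A_c\widetilde x_k+(B-KD)d_k+Gw_k-Kv_k,\qquad \widetilde y_k=C\widetilde x_k+Dd_k+v_k. \label{error}
\end{equation}
The rational matrix $J=I-C(zI-A_c)^{-1}K$ is invertible, and $JC(zI-A)^{-1}=C(zI-A_c)^{-1}$. Hence $T=JT_0$ and $W=JW_0$ are the transfer matrices of (\ref{error}). They are polynomials in $z^{-1}$ of degree at most $n$, and
\begin{equation}
\widetilde y_k=(Td)_k+\xi^\theta_k\quad(k\ge n),\qquad \xi^\theta=W\begin{bmatrix}w\\ v\end{bmatrix}. \label{model}
\end{equation}
With the noises extended to negative times, $\xi^\theta$ is stationary and Gaussian with spectral density $\Phi_\theta=W\theta W^*$.

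Take a Smith form $V_1TV_2=\mathrm{diag}(\Lambda,0)$ over the polynomials in $z^{-1}$, with $V_1,V_2$ unimodular and $\Lambda$ diagonal and nonsingular. Let $U$ consist of the rows of $V_1$ that correspond to the zero block. Then $UT=0$, and $UJ$ can serve as $U_0$. We shall use two facts.
\begin{enumerate}
\item[(F1)] If a two-sided sequence $s$ satisfies $Us=0$, then $s=Tu$, where each $u_k$ is a fixed linear function of finitely many entries of $s$. To see this, write $V_1s=(\bar s,0)$, solve the scalar difference equations $\Lambda\bar u=\bar s$ forward and backward from zero initial values, and set $u=V_2(\bar u,0)$.
\item[(F2)] Under (\ref{Z}), $T^\dagger$ is rational and bounded on the unit circle. Multiplying $\mathcal M$ on the left by $\left[\begin{smallmatrix}I&K\\0&I\end{smallmatrix}\right]$ and taking a Schur complement gives $\rank\mathcal M(z)=n+\rank T(z)$ for $z\ne0$. So $T$ has constant rank on the circle and $T^\dagger$ is continuous there. Rationality follows from a full-rank factorization of $T$.
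\end{enumerate}

Let $\cH_0\theta$, $\cH_1\theta$ and $\cH_2\theta$ be the coefficient vectors of the Laurent polynomials $\Phi_\theta$, $U\Phi_\theta$ and $U\Phi_\theta U^*$. Then $\cN_i=\cV\cap\ker\cH_i$, so the spaces (\ref{spaces}) are computable by linear algebra. Given an estimate $\widehat b$ of $\cH_i\theta$, let $\widehat\theta$ minimize $\|\cH_i\theta'-\widehat b\|$ over $\theta'\in\theta_\circ+\cV$. If $\ell\perp\cN_i$, then $\ell$ factors through $\cH_i$ on $\cV$. Since $\cH_i(\widehat\theta-\theta)$ is an orthogonal projection of $\widehat b-\cH_i\theta$,
\begin{equation}
|\ell(\widehat\theta)-\ell(\theta)|\lesssim\|\widehat b-\cH_i\theta\|. \label{LS}
\end{equation}

\subsection{An unknown input can imitate a change of covariance}

For a random sequence $(d_k)_{k\ge-n}$ independent of $\xi^\theta$, let $P_N(\theta,d)$ be the law of $((Td)_k+\xi_k^\theta)_{0\le k<N}$, where $N\le\infty$.

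\begin{lemma}\label{test}
Let $\theta,\theta'\in\Theta_\circ$, let $d,d'$ be random inputs, and suppose $\gamma=|\ell(\theta)-\ell(\theta')|>0$.

(i) If $d,d'\in\cD$ almost surely and $\TV(P_\infty(\theta,d),P_\infty(\theta',d'))<1$, then $\ell$ is not identifiable over $\cD$.

(ii) If $\TV(P_N(\theta,d),P_N(\theta',d'))\le1/2$, and each of $d,d'$ is bounded by $a$ on $0\le k<N$ with probability at least $7/8$, then $\mathcal R_N(\ell,a)\ge\gamma/16$.
\end{lemma}

\begin{pf}
Put $x_0=\sum_{j=1}^nA_c^{j-1}[(B-KD)d_{-j}+Gw_{-j}-Kv_{-j}]$. Then (\ref{model}) holds for all $k\ge0$, and $(x_0,d)$ is independent of $(w_k,v_k)_{k\ge0}$. Thus $P_N(\theta,d)$ is a mixture of laws of the innovations with parameter $\theta$ and deterministic $(x_0,d)$.

(i) By dominated convergence, a consistent estimator stays consistent under both mixtures. The probability of $|\widehat\ell_N-\ell(\theta)|<\gamma/2$ would tend to $1$ under the first and to $0$ under the second, which forces $\TV=1$.

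(ii) The two probabilities of an error of at least $\gamma/2$ sum to at least $1/2$. After discarding the inputs that violate the bound, they sum to at least $1/4$. By Markov's inequality, each remaining term is at most $2/\gamma$ times the maximal risk.
\end{pf}

From now on, directions $\Delta\in\cV$ are scaled so that $\theta_\circ\pm\Delta\in\Theta_\circ$. Write $\Phi=\Phi_{\theta_\circ}$. Since $\theta_\circ\succ0$ and $W$ contains the block $J$, we have $\Phi\succ0$ at all but finitely many points of the unit circle. Outside a finite set, define
\[
\Psi=\Phi^{-1/2}\Phi_\Delta\Phi^{-1/2},\qquad \Pi=I-\Phi^{1/2}U^*(U\Phi U^*)^{-1}U\Phi^{1/2}.
\]
Here $\Pi$ is the orthogonal projector onto $\ker(U\Phi^{1/2})=\im(\Phi^{-1/2}T)$. Also $\|\Psi\|\le1$, because $-\theta_\circ\preceq\Delta\preceq\theta_\circ$. By the definitions,
\begin{equation}
\Delta\in\cN_2\ \Rightarrow\ (I-\Pi)\Psi(I-\Pi)=0,\qquad \Delta\in\cN_1\ \Rightarrow\ (I-\Pi)\Psi=0. \label{proj}
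\end{equation}
The functions $\Phi^{1/2},\Psi,\Pi$ are bounded and satisfy $X(\bar z)=\overline{X(z)}$, so they define real filters for white noise.

\begin{lemma}\label{large}
Let $\Delta\in\cN_2$. There are finite numbers $c_k$, bounded in $k$ if (\ref{Z}) holds, with the following property. For every positive sequence $(b_k)_{k\ge-n}$ there is a random input with $\|d_k\|_\infty\le b_k$ such that, for all $\delta\in[0,1]$ and $N\le\infty$,
\begin{equation}
\TV\big(P_N(\theta_\circ,d),P_N(\theta_\circ+\delta\Delta,d)\big)\le\delta\Big(\sum_{-n\le k<N}c_k/b_k^2\Big)^{1/2}. \label{tv}
\end{equation}
\end{lemma}

\begin{pf}
Put $Y=\Pi\Psi(I-\Pi/2)$. By (\ref{proj}),
\[
Y+Y^*=\Psi-(I-\Pi)\Psi(I-\Pi)=\Psi .
\]
For a white noise $\varepsilon$, let $\xi=\Phi^{1/2}\varepsilon$ and $s=\Phi^{1/2}Y\varepsilon$. Then $\xi$ has the law of $\xi^{\theta_\circ}$, and $\xi+\delta s$ has spectral density
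\[
\Phi+\delta\Phi_\Delta+\delta^2\Phi^{1/2}YY^*\Phi^{1/2}.
\]
The last term is the spectral density of $\delta s$. Since $U\Phi^{1/2}\Pi=0$, we have $Us=0$. By (F1), $s=Tu$ with $\E\|u_k\|^2<\infty$. Under (\ref{Z}) we take instead the stationary process $u=T^\dagger\Phi^{1/2}Y\varepsilon$, which exists by (F2) and also satisfies $Tu=s$. Comparing Gaussian spectral densities gives
\begin{equation}
\xi+\delta Tu\ \overset{\rm law}{=}\ \xi^{\theta_\circ+\delta\Delta}+\delta Tu', \label{couple}
\end{equation}
where $u'$ is a copy of $u$ independent of $\xi^{\theta_\circ+\delta\Delta}$.

Let the entries of all vectors $d_k/b_k$ be independent of each other and of the above processes, with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. The function $\sqrt f$ is absolutely continuous on $\mathbf R$ and its derivative has $L^2$ norm $\pi/2$. So the Hellinger distance $\|\sqrt f-\sqrt{f(\cdot-h)}\|_{L^2}$ is at most $\pi|h|/2$. This distance dominates $\TV$, and its square is subadditive over products. Conditioning on $(\xi,u)$ and applying Jensen's inequality, we see that the laws of $Td+\xi$ and $T(d+\delta u)+\xi$ on $0\le k<N$ are within
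\[
\frac{\pi\delta}{2}\Big(\sum_{-n\le k<N}\E\|u_k\|^2/b_k^2\Big)^{1/2}
\]
in total variation. The same holds with $(\xi^{\theta_\circ+\delta\Delta},u')$ in place of $(\xi,u)$. By (\ref{couple}) the two shifted processes have the same law. The triangle inequality gives (\ref{tv}) with $c_k=\pi^2\E\|u_k\|^2$.
\end{pf}

\begin{lemma}\label{small}
Assume (\ref{Z}) and let $\Delta\in\cN_1$. There are real rational matrices $H_+,H_-$ without poles on the unit circle such that $\Omega_\pm=TH_\pm H_\pm^*T^*$ satisfy $\Omega_\pm\preceq2\Phi$ and
\begin{equation}
\Phi_{\theta_\circ+\delta\Delta}+\delta\Omega_+=\Phi_{\theta_\circ-\delta\Delta}+\delta\Omega_-\qquad(0\le\delta\le1). \label{match}
\end{equation}
\end{lemma}

\begin{pf}
By (\ref{proj}), $\Psi=\Pi\Psi\Pi$, so $0\preceq\Pi\mp\Psi\preceq2I$. Define
\[
\Omega_\pm=\Phi^{1/2}(\Pi\mp\Psi)\Phi^{1/2}=\Phi-\Phi U^*(U\Phi U^*)^{-1}U\Phi\mp\Phi_\Delta .
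\]
These matrices are rational, lie between $0$ and $2\Phi$, satisfy (\ref{match}), and have range in $\im T$. By (F2), $T^\dagger\Omega_\pm(T^\dagger)^*$ is real rational, bounded and positive semidefinite on the circle. By the spectral factorization theorem (see \cite{Baggio}), every such matrix equals $HH^*$ for a real rational $H$ without poles on the circle. Call the factors $H_\pm$. Then $TH_\pm H_\pm^*T^*=TT^\dagger\Omega_\pm TT^\dagger=\Omega_\pm$.
\end{pf}

\subsection{The growth of the input decides what is identifiable}

\begin{theorem}\label{main}
Consider system (\ref{plant}), a linear functional $\ell$ and an envelope $(a_k)$.

(i) $\ell$ is identifiable over $\cD_{\rm all}$ if and only if $\ell\perp\cN_2$.

(ii) If $\liminf a_k^2/\log k=0$, then $\ell$ is identifiable over $\cD(a)$ if and only if $\ell\perp\cN_0$.

(iii) If (\ref{Z}) holds, $\liminf a_k^2/\log k>0$ and $\sum a_k^{-2}=\infty$, then $\ell$ is identifiable over $\cD(a)$ if and only if $\ell\perp\cN_1$.

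(iv) If (\ref{Z}) holds and $\sum a_k^{-2}<\infty$, then $\ell$ is identifiable over $\cD(a)$ if and only if $\ell\perp\cN_2$.
\end{theorem}

\begin{pf}
\emph{Sufficiency.} By (\ref{LS}), it is enough to estimate the relevant vector $\cH_i\theta$ consistently.

For (i) and (iv), form $r=U\widetilde y$. After a fixed number of steps, $r_k=(U\xi^\theta)_k$ whatever the input. This is a Gaussian moving average whose autocovariances are the entries of $\cH_2\theta$. Its sample autocovariances give
\begin{equation}
\E\|\widehat b-\cH_2\theta\|^2\lesssim1/N. \label{up2}
\end{equation}

For (iii), use $r$ as an instrument for the full innovation. Since $Td$ is deterministic and $r$ has zero mean, $\E\,r_{k+j}\widetilde y_k\tr$ is, for large $k$, the coefficient of $z^{-j}$ in $U\Phi_\theta$. Estimate each of these finitely many coefficients by
\[
\sum_ka_k^{-2}\,r_{k+j}\widetilde y_k\tr\Big/\sum_ka_k^{-2},
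\]
where the sums run over $0\le k<N$ with a fixed number of terms omitted at each end. The envelope is nondecreasing, so $(Td)_k=O(a_k)$ and $r_{k+j}\widetilde y_k\tr$ has second moment $O(a_k^2)$. These products are independent when their indices differ by more than a fixed number. The numerator therefore has variance $O(\sum a_k^{-2})$, and
\begin{equation}
\E\|\widehat b-\cH_1\theta\|^2\lesssim\Big(\sum_{k<N}a_k^{-2}\Big)^{-1}\longrightarrow0. \label{up1}
\end{equation}

For (ii), fix $h_0,\dots,h_n\in\mathbf R^p$, let $M=\lfloor N/(2n+1)\rfloor$, and put
\begin{equation}
X_i=\sum_{j=0}^nh_j\tr\,\widetilde y_{(2n+1)(i-1)+n+j},\qquad 1\le i\le M. \label{blocks}
\end{equation}
By (\ref{model}), the $X_i$ depend on disjoint sets of noises. They are independent and Gaussian, with means $O(a_N)$ and common variance $\sigma^2=\mathrm{Var}\sum_jh_j\tr\xi^\theta_j$. By polarization, finitely many such variances determine $\cH_0\theta$ linearly. The maximum of $M$ independent standard normal variables, divided by $\sqrt{2\log M}$, tends to $1$ in probability. Hence
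\[
\max_iX_i/\sqrt{2\log M}=\sigma+o_P(1)+O(a_N/\sqrt{\log N}).
\]
Choose $N_1<N_2<\cdots$ with $a_{N_l}^2/\log N_l\to0$, and use only the first $N_l$ outputs when $N_l\le N<N_{l+1}$. This estimates $\sigma$ consistently.

\emph{Necessity.} Let $\Delta$ lie in the relevant space, with $\ell(\Delta)\ne0$. In each case we apply Lemma \ref{test}(i).

In (ii), $\Phi_\Delta=0$, so $P_\infty(\theta_\circ,0)=P_\infty(\theta_\circ+\Delta,0)$.

In (iii), let $d^\pm=H_\pm\zeta$ with $\zeta$ a white noise of the appropriate dimension. By (\ref{match}) with $\delta=1$, $P_\infty(\theta_\circ+\Delta,d^+)=P_\infty(\theta_\circ-\Delta,d^-)$. A stationary Gaussian sequence is almost surely $O(\sqrt{\log k})$, by the Borel--Cantelli lemma. So $d^\pm\in\cD(a)$ almost surely.

In (iv), apply Lemma \ref{large} with $b_k=a_{\max(k,0)}$. In (i), apply it with any $b_k$ for which $\sum c_k/b_k^2<\infty$. In both cases the right side of (\ref{tv}), with $N=\infty$, is less than $1$ for small $\delta>0$.
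\end{pf}

\begin{remark}
Every envelope falls under exactly one of the growth conditions in (ii)--(iv). For $a_k=(k+1)^\gamma$ they correspond to $\gamma=0$, $0<\gamma\le1/2$ and $\gamma>1/2$. The ambiguity $\cN_0$ is present even without an input, so in case (ii) the input causes no loss of identifiability. Part (i) shows that under unrestricted inputs no method identifies more than ALS applied to $r$.
\end{remark}

\begin{remark}
Condition (\ref{Z}) cannot be dropped from (iii). For $A=0$, $B=-1$ and $C=D=G=1$, we have $y_k=d_k-d_{k-1}+w_{k-1}+v_k$ and $\cN_1=\cV$. Let $d_k=O(k^{1/4})$, sum the outputs over disjoint blocks of length $\lfloor N^{3/4}\rfloor$, and divide by the square root of that length. The results are independent and Gaussian, with means $O(N^{-1/8})$ and variance $Q+R$. So $Q+R$ is identifiable.
\end{remark}

\subsection{The same three spaces determine the minimax rates}

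\begin{theorem}\label{rates}
Assume (\ref{Z}), and let $\ell$ be nonzero on $\cV$. Put $t=\min\{1,a^2/\log N\}$. For all $a\ge1$ and $N\ge N_0$,
\[
\mathcal R_N(\ell,a)\asymp
\begin{cases}
N^{-1/2},&\ell\perp\cN_2,\\
\min\{1,aN^{-1/2}\},&\ell\perp\cN_1,\ \ell\not\perp\cN_2,\\
t\log(\ee/t),&\ell\perp\cN_0,\ \ell\not\perp\cN_1,\\
1,&\ell\not\perp\cN_0.
\end{cases}
\]
The constants and $N_0$ depend only on the system, $\Theta_\circ$ and $\ell$.
\end{theorem}

\begin{pf}
\emph{Lines 1, 2 and 4.} The constant estimator $\ell(\theta_\circ)$ has bounded risk. The other upper bounds follow from (\ref{LS}), (\ref{up2}) and (\ref{up1}) with $a_k=a$, whose constants are uniform over $\Theta_\circ$ and over inputs bounded by $a$.

For the lower bounds we apply Lemma \ref{test}(ii) to $\theta_\circ$ and $\theta_\circ+\delta\Delta$, where $\ell(\Delta)\neq0$. Below, $c>0$ is a sufficiently small constant. For line 1, take $d=0$ and $\delta=cN^{-1/2}$. The data are a function of $N+n$ independent noise vectors, whose two joint laws have Kullback--Leibler divergence $O(N\delta^2)$, so Pinsker's inequality applies. For line 2, take $\Delta\in\cN_2$ and use Lemma \ref{large} with $b_k=a$ and $\delta=c\min\{1,aN^{-1/2}\}$. For line 4, take $\Delta\in\cN_0$, $d=0$ and $\delta=1$.

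\emph{Line 3, upper bound.} We may assume $a^2\le\log N$. By (\ref{LS}), it suffices to estimate the variance $\sigma^2$ of the variables (\ref{blocks}). Scale them so that $\sigma^2\le1$ on $\Theta_\circ$. Their means satisfy $|\mu_i|\le b$ for a known $b\lesssim a$. For an integer $\kappa\ge1$ and $s\in[0,1]$, define
\[
\mathrm{He}(x;s)=\E(x+\mathrm i\sqrt s\,Z)^{2\kappa},\qquad F(s)=\frac1M\sum_{i=1}^M\mathrm{He}(X_i;s).
\]
The polynomial $\mathrm{He}(x;s)$ is the coefficient of $\lambda^{2\kappa}/(2\kappa)!$ in $\exp(\lambda x-s\lambda^2/2)$. Hence $\E\,\mathrm{He}(X_i;s)=\E(\mu_i+\sqrt{\sigma^2-s}\,Z)^{2\kappa}$ for $s\le\sigma^2$. All terms in the binomial expansion of this expectation are nonnegative, and $\E Z^{2\kappa}\ge\kappa!\ge(\kappa/\ee)^\kappa$. Therefore
\begin{equation}
\E F(\sigma^2)\le b^{2\kappa},\qquad \E F(s)\ge\big(\kappa(\sigma^2-s)/\ee\big)^\kappa\quad(s\le\sigma^2). \label{herm}
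\end{equation}
The $L^{4\kappa}$ norms of $Z$ and $X_i$ are at most $2\sqrt\kappa$ and $b+2\sqrt\kappa$. Expanding $F$ in sample moments gives
\[
\E\sup_{s\in[0,1]}|F(s)-\E F(s)|\le\frac1{\sqrt M}\sum_{j=0}^{2\kappa}\binom{2\kappa}{j}(2\sqrt\kappa)^j(b+2\sqrt\kappa)^{2\kappa-j}=\frac{(b+4\sqrt\kappa)^{2\kappa}}{\sqrt M}.
\]
So, with probability at least $1-M^{-1/4}$, the supremum is at most $\tau=M^{-1/4}(b+4\sqrt\kappa)^{2\kappa}$.

Let $\widehat\sigma^2$ be the least $s\in[0,1]$ with $F(s)\le b^{2\kappa}+\tau$, or $1$ if there is none. On the above event, (\ref{herm}) gives
\[
0\le\sigma^2-\widehat\sigma^2\le(\ee/\kappa)(b^{2\kappa}+2\tau)^{1/\kappa}.
\]
Off the event the error is at most $1$. Thus $\E|\widehat\sigma^2-\sigma^2|\lesssim b^2/\kappa+M^{-1/(4\kappa)}$. Choose $\kappa=\lfloor\log M/(4\log(\ee/t))\rfloor$, which is positive for large $N$ because $t\ge1/\log N$. The first term is then $O(t\log(\ee/t))$ and the second is at most $t/\ee$.

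\emph{Line 3, lower bound.} Take $\Delta\in\cN_1$ with $\ell(\Delta)\ne0$, and put
\[
\delta=c\,t\log(\ee/t),\qquad \kappa=\lceil4\log N/\log(\ee/t)\rceil,\qquad\theta_\pm=\theta_\circ\pm\delta\Delta,
\]
with $c\le1/(32\ee)$. We have $t\log(\ee/t)\le\min\{1,2\sqrt{t/\ee}\}$. For large $N$, this yields
\begin{equation}
8\ee\delta\le1/4,\qquad(8\ee\delta)^\kappa\le N^{-2},\qquad\delta\kappa\le8ca^2. \label{choice}
\end{equation}
Let $d^\pm=\sqrt\delta H_\pm\zeta$. If $\zeta$ is white noise, the two laws $P_N(\theta_\pm,d^\pm)$ coincide by (\ref{match}). We now modify $\zeta$ to make the inputs small.

Let $X$ have the $\kappa$-point Gauss quadrature distribution of $Z$. Its moments agree with those of $Z$ up to order $2\kappa-1$. Its atoms are the eigenvalues of the Jacobi matrix with zero diagonal and off-diagonal entries $1,\sqrt2,\dots,\sqrt{\kappa-1}$, so $|X|\le2\sqrt\kappa$. For $j\ge2\kappa$, both $\E|X|^j$ and $\E|Z|^j$ are therefore at most $(2j)^{j/2}$.

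Let $Z'$ be a further independent standard normal variable. The density of $\lambda X+Z'$ relative to that of $Z'$ is $\sum_j\lambda^j\,\E X^j\,\mathrm{He}_j/j!$, where the Hermite polynomial $\mathrm{He}_j$ has Gaussian $L^2$ norm $\sqrt{j!}$. The same expansion holds with $Z$ in place of $X$ for $\lambda=2\sqrt\delta$. Using $j!\ge(j/\ee)^j$ and (\ref{choice}), we obtain
\begin{equation}
\TV\big(2\sqrt\delta X+Z',\,2\sqrt\delta Z+Z'\big)\le\sum_{j\ge2\kappa}(8\ee\delta)^{j/2}\le2N^{-2}. \label{quad}
\end{equation}

Replace the entries of $\zeta_k$, for $|k|\le2N$, by independent copies of $X$. Since $\Phi_{\theta_\pm}\succeq\Phi/2\succeq\Omega_\pm/4$, we can realize $\xi^{\theta_\pm}$ as $\frac12TH_\pm\varepsilon+\xi^\pm$, with a white noise $\varepsilon$ and an independent stationary Gaussian process $\xi^\pm$. Then
\[
Td^\pm+\xi^{\theta_\pm}=\tfrac12TH_\pm(2\sqrt\delta\,\zeta+\varepsilon)+\xi^\pm .
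\]
By (\ref{quad}), the $O(N)$ replacements change each law by $O(1/N)$ in total variation.

The impulse responses of $H_\pm$ decay exponentially. For $0\le k<N$, the replaced entries thus contribute $O(\sqrt{\delta\kappa})$ to $\|d_k^\pm\|_\infty$, which is at most $a/2$ for small $c$, by (\ref{choice}). The remaining entries contribute a Gaussian vector whose variance is exponentially small in $N$. Since $a\ge1$, we get $\max_{0\le k<N}\|d_k^\pm\|_\infty\le a$ with probability tending to $1$, uniformly in $a$. Lemma \ref{test}(ii) gives $\mathcal R_N(\ell,a)\gtrsim\delta$.
\end{pf}

\subsection{The conditions are explicit when G is invertible}\label{seccount}

We return to the original system, which need not be observable. In the Kronecker canonical form of $\mathcal M(z)$ \cite[Chap.~XII]{Gantmacher}, each left minimal index $\eta_i$ gives a block with $\eta_i+1$ rows and with columns $ze_l-e_{l+1}$, $0\le l<\eta_i$, where the $e_l$ are unit vectors. The left kernel of this block is spanned by $(1,z,\dots,z^{\eta_i})$. Transforming back gives a basis
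\[
\begin{bmatrix}\alpha_i(z)\tr&\beta_i(z)\tr\end{bmatrix}=\sum_{l=0}^{\eta_i}z^l\begin{bmatrix}\alpha_{i,l}\tr&\beta_{i,l}\tr\end{bmatrix},\qquad \alpha_{i,l}\in\mathbf R^n,\ \beta_{i,l}\in\mathbf R^p,
\]
of the left kernel of $\mathcal M$, whose coefficient vectors are linearly independent. Multiply these vectors by $\mathrm{diag}(I_n,0)$, the coefficient of $z$ in $\mathcal M$. The form of the blocks shows that $\alpha_{i,\eta_i}=0$ and that the $\alpha_{i,l}$ with $l<\eta_i$ are linearly independent. In particular, the $\beta_{i,\eta_i}$ are independent.

Let $m_0$ and $m_1$ be the numbers of zero and positive indices, and let $\eta=\sum_i\eta_i$. Let $\mathcal B$, $\mathcal B_0$ and $\mathcal B_\infty$ be the spans of all $\beta_{i,l}$, all $\beta_{i,0}$ and all $\beta_{i,\eta_i}$, respectively. Put
\[
s_0=\dim\mathcal B,\qquad s_1=\dim\mathcal B_0-m_0,\qquad s_2=\dim(\mathcal B_0\cap\mathcal B_\infty)-m_0 .
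\]

\begin{theorem}\label{count}
Let $G$ be square and invertible and the covariances unstructured. The functionals identifiable over $\cD_{\rm all}$ form a space of dimension
\[
m_1(\eta+s_1)+m_0s_0-\binom{m_0}2-\binom{m_1}2-\binom{s_2}2 .
\]
\end{theorem}

\begin{pf}
A row $[\alpha\tr\ \beta\tr]$ annihilates $\mathcal M$ exactly when $\beta\tr T_0=0$ and $\alpha\tr=-\beta\tr C(zI-A)^{-1}$. So the $\beta_i\tr$ can serve as the rows of $U_0$, and $\beta_i\tr W_0=[-\alpha_i\tr G\ \ \beta_i\tr]$. By Theorem \ref{main}(i), we need the rank of the linear map that sends $(Q,R)$ to the coefficients of
\[
f_{ij}(z)=\alpha_i(z)\tr GQG\tr\alpha_j(1/z)+\beta_i(z)\tr R\beta_j(1/z).
\]

Call a coefficient of $f_{ij}$ \emph{inner} if $\eta_i,\eta_j\ge1$ and its exponent lies strictly between $-\eta_j$ and $\eta_i$. Up to the symmetry $f_{ji}(z)=f_{ij}(1/z)$, there are $\eta_i$ inner coefficients for $i=j$, and $\eta_i+\eta_j-1$ for $i<j$. Their total number is
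\begin{equation}
m_1\eta-\binom{m_1}2. \label{inner}
\end{equation}
The matrix $Q$ enters only the inner coefficients. It can give them arbitrary values, because the numbers $\alpha_{i,l}\tr GQG\tr\alpha_{j,l'}$, with $l<\eta_i$ and $l'<\eta_j$, form an arbitrary symmetric matrix. The rank is therefore (\ref{inner}) plus the dimension spanned by the other coefficients. These are the functionals
\[
\beta_{i,0}\tr R\beta_{j,l}\quad(\eta_i=0,\ \text{all }j,l),\qquad\qquad\beta_{i,\eta_i}\tr R\beta_{j,0}\quad(\eta_i,\eta_j\ge1),
\]
which we identify with symmetric products of vectors in $\mathcal B$.

For two subspaces $\mathcal X,\mathcal X'$, a basis adapted to their intersection shows that their symmetric products span a space of dimension $\dim\mathcal X\dim\mathcal X'-\binom{\dim(\mathcal X\cap\mathcal X')}2$. Let $\mathcal C\subseteq\mathcal B_0\cap\mathcal B_\infty$ be the $m_0$-dimensional span of the $\beta_{i,0}$ with $\eta_i=0$. The first family spans the products of $\mathcal C$ with $\mathcal B$. This space has dimension $m_0s_0-\binom{m_0}2$ and is the kernel of $\mathrm{Sym}^2\mathcal B\to\mathrm{Sym}^2(\mathcal B/\mathcal C)$. Modulo this kernel, the second family spans the products of $\mathcal B_\infty/\mathcal C$ with $\mathcal B_0/\mathcal C$, of dimension $m_1s_1-\binom{s_2}2$. Adding these two dimensions to (\ref{inner}) gives the formula.
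\end{pf}

Counts for observable systems with known inputs are reviewed in \cite[Sec.~V-C]{Kost}. For time-invariant systems with invertible $G$ and unstructured covariances, Theorem \ref{count} supplies the count left open there; known inputs correspond to $B=0$, $D=0$.

\begin{corollary}\label{explicit}
(i) Let the covariances be unstructured. If some vector $\bar d$ satisfies $B\bar d\in\im G$ and $(B\bar d,D\bar d)\ne0$, then $(Q,R)$ is not identifiable over $\cD_{\rm all}$. This holds in particular if $G$ is invertible and $(B,D)\ne0$.

(ii) Let $G$ be invertible, the covariances unstructured, and $\liminf a_k^2/\log k=0$. Then $(Q,R)$ is identifiable over $\cD(a)$ if and only if $\rank A=\rank C=n$.

(iii) Let $G$ be invertible, $R$ known and $Q$ unstructured. Then $Q$ is identifiable over $\cD_{\rm all}$ if and only if
\[
\rank\begin{bmatrix}C&D\end{bmatrix}=n+\rank\begin{bmatrix}B\\ D\end{bmatrix}.
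\]
\end{corollary}

\begin{pf}
(i) Write $B\bar d=G\bar w$. From $U_0T_0\bar d=0$ we get $U_0C(zI-A)^{-1}G\bar w=-U_0D\bar d$. So $(\bar w\bar w\tr,-D\bar d\,\bar d\tr D\tr)$ is a nonzero element of $\cN_2$.

In the other two parts we may take $G=I$.

(ii) We must decide when $\cN_0=0$. The condition is known from ALS without unknown inputs (see \cite{Arnold,Kong22}); here is a direct argument. Suppose $\rank A=\rank C=n$ and
\[
C(zI-A)^{-1}Q(z^{-1}I-A\tr)^{-1}C\tr+R=0 .
\]
Letting $z\to\infty$ gives $R=0$, and then $Q=0$.

Conversely, let $x\ne0$. If $Ax=0$, then $(zI-A)^{-1}x=x/z$, so $(xx\tr,-Cxx\tr C\tr)\in\cN_0$. If $Cx=0$, then $C(zI-A)^{-1}Ax=zC(zI-A)^{-1}x$, so $(xx\tr-Axx\tr A\tr,0)\in\cN_0$. This pair is zero only if $Ax=\pm x$. In that case $x$ is unobservable and $(xx\tr,0)\in\cN_0$.

(iii) The map $Q\mapsto(f_{ij})$ has rank (\ref{inner}), that is, $\sum_{i=0}^{m_1-1}(\eta-i)$, where $m_1\le\eta\le n$. If it is injective, then $m_1=\eta=n$. All positive indices then equal $1$, and the corresponding $\alpha_{i,0}$ form a basis of $\mathbf R^n$. Hence $[I_n\ \ F_0-zF_1]\mathcal M(z)=0$ for some constant matrices $F_0,F_1$. Conversely, if these rows lie in the left kernel of $\mathcal M$, then $(Q,0)\in\cN_2$ forces $Q=0$.

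The identity for $F_0,F_1$ says that $F_1[C\ D]=[I\ 0]$ and $F_0[C\ D]=[A\ B]$. It is solvable exactly when $\ker[C\ D]\subseteq\{0\}\times\ker B$. This is equivalent to $\ker[C\ D]=\{0\}\times(\ker B\cap\ker D)$, which is the stated rank condition.
\end{pf}

\section{Examples}\label{examples}

The covariances are unstructured unless stated otherwise.

\emph{1) All three regimes occur.} The strongly detectable example of \cite{Kong22} has $G=I_2$ and
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&2\\1&1\end{bmatrix},\quad D=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Transform the output by $(zI-A)C^{-1}$. Then $T_0$ becomes $z[-1\ \ 1]\tr$, with left kernel spanned by $\mathbf 1\tr=[1\ \ 1]$. The matrix $W_0\theta W_0^*$ becomes
\[
Q+\bar R+A\bar RA\tr-z\bar RA\tr-z^{-1}A\bar R,\qquad\bar R=C^{-1}R(C^{-1})\tr .
\]
Since $\mathbf 1$ and $A\tr\mathbf 1$ are independent, we find $\cN_0=0$, $\cN_1=\{(Q,0):Q\mathbf 1=0\}$ and $\dim\cN_2=4$. For inputs of size $O(k^\gamma)$, the number of independent identifiable functionals is thus
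\[
6\quad(\gamma=0),\qquad 5\quad(0<\gamma\le1/2),\qquad 2\quad(\gamma>1/2).
\]
The ALS matrix in \cite{Kong22} has rank $2$. For a fixed input bound, all of $R$ and $Q\mathbf 1$ can be estimated at rate $N^{-1/2}$, while the optimal rate for $Q_{11}$ is $\log\log N/\log N$.

\emph{2) Joint identification at the parametric rate.} Let $x_{k+1}=x_k+d_k+w_k$ be scalar and $y_k=[d_k\ \ x_k]\tr+v_k$. Then (\ref{Z}) holds, $U_0=[1\ \ 1-z]$, and
\[
U_0W_0\theta W_0^*=\begin{bmatrix}R_{11}+(1-z)R_{12}&\ \ R_{12}+(1-z)R_{22}+Q/(1-z^{-1})\end{bmatrix}.
\]
Hence $\cN_1=0$. The pair $(Q,R)$ is identifiable for inputs of size $O(\sqrt k)$, and estimable at rate $N^{-1/2}$ for a fixed input bound. By Corollary \ref{explicit}(i), it is not identifiable for unrestricted inputs. If $R$ is known, Corollary \ref{explicit}(iii) shows that $Q$ is identifiable even then.

\emph{3) ALS can have a unique solution when $G$ is tall.} Let $e_1,\dots,e_4$ be the unit vectors of $\mathbf R^4$ and $S=\sum_{i=1}^3e_ie_{i+1}\tr$. Take
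\[
A=S+e_4e_1\tr,\quad B=e_1+2e_3,\quad G=e_1,\quad C=\begin{bmatrix}0\\ e_1\tr\end{bmatrix},\quad D=\begin{bmatrix}1\\0\end{bmatrix}.
\]
The matrices $G$ and $D$ have full column rank, and so does $\mathcal M(z)$ for every $z$. The system is therefore strongly detectable and meets all assumptions of \cite{Kong22}. In the filter of that paper, choose the gains $F=[1\ \ 0]$ and $L=[0\ \ e_1]$. They satisfy the unbiasedness conditions $FD=1$ and $LD=0$, and give $K=AL+BF=[B\ \ e_4]$ and the stable matrix $A_c=S$. The signal used for ALS is $L\widetilde y_k=e_1r_k$, where
\[
r_k=w_{k-1}-v_{1,k-1}-2v_{1,k-3}+v_{2,k}-v_{2,k-4}.
\]
Its autocovariances at lags $0,\dots,4$ are
\[
Q+5R_{11}+2R_{22},\qquad 2R_{21}-R_{12},\qquad 2R_{11},\qquad R_{21}-2R_{12},\qquad -R_{22}.
\]
They determine $Q$ and $R$, even if symmetry of $R$ is not imposed. So the ALS matrix has full column rank, although $\rank C=\rank L=1$. Theorem 2 and Corollary 1 of \cite{Kong22} therefore do not hold in their stated generality. The necessity argument there solves an equation with coefficient matrix $G\otimes G$, which need not be solvable when $g<n$. Corollary \ref{explicit}(i) gives a hypothesis under which joint identification is indeed impossible.

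\section{Conclusions}

We have characterized the linear functionals of the noise covariances that any estimator can identify under unrestricted deterministic inputs. For systems without invariant zeros on the unit circle, we have done so for every envelope on the input, and have found the minimax rates for bounded inputs. For these systems, the autocovariances of an input-free residual identify all that can be identified when $\sum a_k^{-2}<\infty$. For smaller inputs they can miss parameters that other statistics recover. The classification of envelopes for systems with zeros on the unit circle, inputs generated by feedback, and a closed-form count for tall $G$ are not treated here.

\end{document}
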